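# WEIGHTED PATHS WITH $\kappa$-FREE NEWTON BOUNDS FOR CARTESIAN $P_*(\kappa)$-LCP OVER SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The handicap $\kappa$ enters the analysis of weighted-path following methods through a bound on the Newton direction. We ask how small this bound can be made if the weights vary along the path. Consider a strictly feasible Cartesian $P_*(\kappa)$-linear complementarity problem over $N\ge2$ symmetric cones, with one scalar weight per cone. We prove that some weighted path leads to a solution and keeps the coupling between the cones in the Newton system at most $N-1$, whatever $\kappa$ and the dimensions are. The squared weights stay within a factor $1+4\kappa$ of each other. If all cones have rank at least two, then $N-1$ is best possible, and for $N=3$ weights with fixed ratios admit no bound independent of $\kappa$. Given the path, full Nesterov–Todd steps follow it with a neighborhood and an update parameter that do not depend on $\kappa$.

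## 1. Introduction

Let $\mathcal V=\mathcal V_1\times\dots\times\mathcal V_N$, $N\ge2$, be a product of Euclidean Jordan algebras with cone of squares $\mathcal K$. For a linear operator $\mathcal A$ on $\mathcal V$ and $q\in\mathcal V$, the symmetric cone linear complementarity problem (SCLCP) asks for $x,s\in\mathcal K$ with

$$s=\mathcal Ax+q,\qquad \langle x,s\rangle=0. \tag{1}$$

The classical LCP is the case $\mathcal V_j=\mathbb R$ for all $j$.

Kojima et al. [9] introduced the $P_*(\kappa)$-matrices and gave interior-point methods (IPMs) whose complexity grows with the handicap $\kappa$. Väliaho [16] identified these matrices with the sufficient ones. De Klerk and E.-Nagy [5] showed that $\kappa$ can be exponential in the input size. Luo and Xiu [12] and Wang and Lesaja [18] extended IPMs to Cartesian $P_*(\kappa)$-SCLCPs. The recent method of Ma, Végh and Vladu [13] also works with an estimate of $\kappa$. E.-Nagy and Végh [6] replaced $\kappa$ by its infimum over diagonal rescalings, and showed that even this infimum is unbounded on matrices of order three.

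Weighted paths come from the target-following approach of Jansen et al. [8] and from Darvay [4]. Mansouri, Pirhaji and Zangiabadi [14] brought them to the Cartesian $P_*(\kappa)$-SCLCP. Their weights are fixed by the starting point, up to a common factor. The handicap enters their analysis through the estimate

$$\|d_x-d_s\|_F^2\le(1+4\kappa)\|d_x+d_s\|_F^2 \tag{2}$$

for the scaled search directions [14, Corollary 5.2]. For linear optimization, Lee and Sidford [10] showed that it pays to adapt weights to the Newton matrix.

These works suggest a question that, to our knowledge, has not been asked. *If the weights may vary, how much of the factor $1+4\kappa$ is unavoidable on the way to a solution?*

We use one scalar weight per factor and measure each factor relative to its weight. The answer is that $\kappa$ can be removed completely, and that the number of factors takes its place. There is a weighted path on which unit residuals in the other factors produce a response of at most $N-1$ in any given factor (Theorem 5.4). There is also a path on which the relative form of (2) holds with $4N^2$ in place of $1+4\kappa$ (Theorem 5.6). For factors of rank at least two, the first constant is optimal and the second has the optimal order. For three such factors, no fixed rescaling of the factors gives a bound independent of $\kappa$ (Theorem 5.7). The paths come from a fixed point theorem, and we do not claim a polynomial-time algorithm.

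The closest earlier work is in matrix theory. Rump [15] bounded the Perron root of $|B|$, for a real matrix $B$ of order $n$, by $(3+2\sqrt2)n$ times the sign-real spectral radius of $B$, and conjectured the factor $n$. The idea of proving this conjecture by Ball's plank theorem [1] is not ours: we recall it from a preprint of Zhang [19]. We apply Ball's theorem to a shifted matrix. This gives the sharp off-diagonal constant, covers blocks, and controls the spread of the weights.

Section 2 collects the tools. Section 3 describes the weighted centers and the Newton system, and Section 4 states the algorithm. Section 5 constructs the paths, proves the lower bounds and analyzes the algorithm. Section 6 concludes.

## 2. Preliminaries

We use standard facts on Jordan algebras from [7] and the following notation.

- **Blocks.** The $j$-th component of $x\in\mathcal V$ is $x^{(j)}$. The Jordan product of $\mathcal V$ is $\diamond$ and its identity is $e$.
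- **Ranks.** The rank of $\mathcal V_j$ is $r_j$. We put $r=\sum_jr_j$ and $\bar r=\max_jr_j$.
- **Norm and order.** We write $\langle x,s\rangle=\mathbf{Tr}(x\diamond s)$ and $\|x\|=\|x\|_F$. The relation $x\preceq y$ means $y-x\in\mathcal K$.
- **Quadratic representation.** For $u\in\operatorname{int}\mathcal K$, the operator $P(u)$ is block diagonal and positive definite. Its square root is an automorphism of $\mathcal K$ that maps $e$ to $u$.

**Definition 2.1.** The operator $\mathcal A$ has the Cartesian $P_*(\kappa)$-property, $\kappa\ge0$, if for every $x$ the numbers $t_j=\langle x^{(j)},(\mathcal Ax)^{(j)}\rangle$ satisfy
$$\sum_j(-t_j)_+\le(1+4\kappa)\sum_j(t_j)_+,\qquad\text{where } t_+=\max\{t,0\}.$$

Throughout, $\mathcal A$ has this property and $\Lambda:=\sqrt{1+4\kappa}$. We also assume that (1) has a strictly feasible pair, that is, $x^0,s^0\in\operatorname{int}\mathcal K$ with $s^0=\mathcal Ax^0+q$.

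**Lemma 2.2** (Ball [1]). *Let $(a_{ik})$ be a real square matrix with unit diagonal, and let $h_i>0$ satisfy $\sum_ih_i\le1$. Then there is $\lambda$ with $\sum_k|\lambda_k|\le1$ and $|\sum_ka_{ik}\lambda_k|\ge h_i$ for all $i$.*

**Lemma 2.3** (Browder [3]). *Let $\mathcal D\subset\mathbb R^N$ be a compact box and let $\Phi:[a,b]\times\mathcal D\to\mathcal D$ be continuous. Then $\{(t,d):\Phi(t,d)=d\}$ has a connected subset that meets both $t=a$ and $t=b$.*

**Lemma 2.4.** *Let $\Phi:(0,\infty)\times\mathcal D\to\mathcal D$ be continuous. Let $\mathcal Z\subset(0,\infty)\times\mathcal D$ be a semialgebraic set containing all $(t,d)$ with $\Phi(t,d)=d$. Then $\mathcal Z$ contains a continuous semialgebraic curve $(t(\xi),d(\xi))$, $\xi>0$, with $t\to0$ as $\xi\to0$ and $t\to\infty$ as $\xi\to\infty$.*

*Proof.* We use [2, Chapter 2]. The set $\mathcal Z$ has finitely many connected components, each semialgebraically path connected. Apply Lemma 2.3 on $[1/k,k]$ for every integer $k\ge2$. It follows that $\inf t=0$ and $\sup t=\infty$ on one component. Replace $t$ by $t/(1+t)$. The curve selection lemma then gives arcs in this component tending to the two ends, and we join them inside the component. ☐

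## 3. The weighted centers and the Newton system

For $\omega\in\mathbb R^N_{++}$ put $w=(\omega_1e^{(1)},\dots,\omega_Ne^{(N)})$. All weights in this paper have this form, which is no restriction for the classical LCP. The *weighted center* $z(\omega)=(x,s)$ is defined by

$$s=\mathcal Ax+q,\qquad x\diamond s=w^2,\qquad x,s\in\operatorname{int}\mathcal K. \tag{3}$$

The Nesterov–Todd (NT) point of a strictly feasible pair $(x,s)$ is the unique $u\in\operatorname{int}\mathcal K$ with $P(u)s=x$. As in [14], put
$$v=P(u)^{-1/2}x=P(u)^{1/2}s,\qquad \bar{\mathcal A}=P(u)^{1/2}\mathcal AP(u)^{1/2}.$$
The second equation of (3) says that $s=w^2\diamond x^{-1}$. It is equivalent to $v=w$, and then $u^{(j)}=x^{(j)}/\omega_j$. The scaled Newton system with right-hand side $p$ is

$$\bar{\mathcal A}d_x-d_s=0,\qquad d_x+d_s=p. \tag{4}$$

**Lemma 3.1.** *For every $u\in\operatorname{int}\mathcal K$, system (4) has a unique solution. It satisfies $d_x-d_s=Mp$, where $M=M(u):=2(I+\bar{\mathcal A})^{-1}-I$. For all $p$,*

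$$\sum_j\big(\|(Mp)^{(j)}\|^2-\|p^{(j)}\|^2\big)_+\le\Lambda^2\sum_j\big(\|p^{(j)}\|^2-\|(Mp)^{(j)}\|^2\big)_+. \tag{5}$$

*Proof.* Since $P(u)^{1/2}$ is symmetric and block diagonal, $\bar{\mathcal A}$ has the Cartesian $P_*(\kappa)$-property. So $\bar{\mathcal A}a=-a$ forces $a=0$. Inequality (5) follows from $4\langle d_x^{(j)},d_s^{(j)}\rangle=\|p^{(j)}\|^2-\|(Mp)^{(j)}\|^2$. ☐

Note that (5) implies $\|Mp\|\le\Lambda\|p\|$, which is (2). The next lemma is standard (compare [9, 12]).

**Lemma 3.2.** *The center $z(\omega)$ exists and is unique. It is a smooth semialgebraic function of $\omega$, and it is bounded for bounded $\omega$.*

*Proof.* Let $(x,s)$ be feasible. The $j$-th block product of $x-x^0$ and $s-s^0$ is at most $\langle x^{(j)},s^{(j)}\rangle+\langle x^{0(j)},s^{0(j)}\rangle$. Definition 2.1 therefore gives

$$\langle x,s^0\rangle+\langle x^0,s\rangle\le\Lambda^2\big(\langle x,s\rangle+\langle x^0,s^0\rangle\big). \tag{6}$$

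This proves boundedness, because $\langle x,s\rangle=\|w\|^2$ at a center.

The map $x\mapsto-x^{-1}$ is strictly monotone in each factor. So the difference of two distinct solutions of (3) would have nonpositive block products, not all zero. This contradicts Definition 2.1.

For existence, consider $\mathcal Ax+q_t=w^2\diamond x^{-1}$, where $q_t$ moves linearly from $q_0=w^2\diamond(x^0)^{-1}-\mathcal Ax^0$ to $q_1=q$. At $t=0$ this is solved by $x^0$. The points $\mathcal Ax^0+q_t$ form a segment in $\operatorname{int}\mathcal K$, so (6) bounds $x$ and $x^{-1}$ uniformly in $t$. Hence the set of $t\in[0,1]$ with an interior solution is closed. The derivative in $x$ is $\mathcal A+P(u)^{-1}$, which is invertible by Lemma 3.1. So this set is also open, and $z$ is smooth. Finally, (3) describes a semialgebraic graph. ☐

A *weighted path* is a continuous curve $\omega(\xi)$, $\xi>0$, together with its centers, such that every $\omega_j$ tends to $0$ as $\xi\to0$ and to $\infty$ as $\xi\to\infty$. The targets in [14] move along a *ray* $\omega(\xi)=\xi\omega^0$.

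## 4. The algorithm

We measure each block relative to its own weight:
$$\|p\|_{\omega,\infty}=\max_j\frac{\|p^{(j)}\|}{\omega_j},\qquad \|p\|_{\omega,2}^2=\sum_j\frac{\|p^{(j)}\|^2}{\omega_j^2}.$$
The same symbols denote the induced operator norms. The *coupling numbers* are

$$c_i(u,\omega)=\max\Big\{\frac{\|(Mp)^{(i)}\|}{\omega_i}:\ p^{(i)}=0,\ \|p\|_{\omega,\infty}\le1\Big\},\qquad \chi=\max_ic_i. \tag{7}$$

Thus $c_i$ is the largest response of factor $i$ to unit residuals in the other factors. When $u$ is the NT point of $z(\omega)$, we write $M(\omega)$, $c_i(\omega)$ and $\chi(\omega)$. These functions are continuous, and they are semialgebraic by the Tarski–Seidenberg theorem.

If $p$ is supported in block $i$, then (5) gives $\|(Mp)^{(i)}\|\le\|p^{(i)}\|$. Therefore

$$\chi\le\|M\|_{\omega,\infty}\le1+\chi. \tag{8}$$

Suppose that the $j$-th blocks of $\mathcal Ax$ and $q$ are multiplied by $\gamma_j>0$, and $\omega_j$ by $\sqrt{\gamma_j}$. Then $M$ is conjugated by the block scalars $\sqrt{\gamma_j}$, so $\chi$ and both operator norms are unchanged. In particular, studying all rays is the same as studying the central paths of all such rescaled problems.

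For the proximity to the target and the spread of the weights we use
$$\delta(x,s;w)=\|w-v\|_{\omega,\infty},\qquad \delta_c(w)=\frac{\max_j\omega_j^2}{\min_j\omega_j^2}.$$
We take Darvay's direction, as in [14]. The full NT-step solves (4) with $p=2(w-v)$ and sets

$$x^+=P(u)^{1/2}(v+d_x),\qquad s^+=P(u)^{-1/2}(v+d_s). \tag{9}$$

> **Algorithm 1: Full NT-steps along a given weighted path**
>
> **Step 0 (Input).** Take $\varepsilon>0$, $\theta>0$ and targets $\omega^0,\omega^1,\dots$ on a weighted path, with $\max_j|\log(\omega_j^{k+1}/\omega_j^k)|\le\theta$. Put $(x,s)=z(\omega^0)$ and $k=0$.
>
> **Step 1 (Test).** Stop if $\langle x,s\rangle\le\varepsilon$.
>
> **Step 2 (Newton step).** Increase $k$ by one and compute (9) for the target $\omega^k$.
>
> **Step 3 (Update).** Replace $(x,s)$ by $(x^+,s^+)$ and return to Step 1.

## 5. Convergence analysis

We begin with the estimates that replace (2). The first lemma holds for any linear operator $M$ on $\mathcal V$ and any $\omega$, with $c_i$ defined by (7).

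**Lemma 5.1.** *Let $S\subseteq\{1,\dots,N\}$ be nonempty, and let $b_i\ge0$ satisfy*
$$\sum_{i\in S}\frac{1+b_i}{1+c_i}\le1.$$
*Then there is $p$ with $\|p\|_{\omega,\infty}\le1$ and $\|(Mp)^{(i)}\|\ge\|p^{(i)}\|+b_i\omega_i$ for all $i\in S$.*

*Proof.* For $i\in S$, let $p_i\in\mathcal V$ attain the maximum in (7). Choose a unit vector $y_i\in\mathcal V_i$ such that the functional $\phi_i(p)=\langle y_i,(Mp)^{(i)}\rangle/\omega_i$ has $\phi_i(p_i)=c_i$. With $\delta_{ik}$ the Kronecker symbol, the matrix
$$a_{ik}=\frac{\phi_i(p_k)+\delta_{ik}}{1+c_i}\qquad(i,k\in S)$$
has unit diagonal. Take $\lambda$ from Lemma 2.2 with $h_i=(1+b_i)/(1+c_i)$, and put $p=\sum_k\lambda_kp_k$. Then $\|p\|_{\omega,\infty}\le1$ and $|\phi_i(p)+\lambda_i|\ge1+b_i$. Since $p_i^{(i)}=0$, we also have $\|p^{(i)}\|/\omega_i\le1-|\lambda_i|$. Hence
$$\frac{\|(Mp)^{(i)}\|}{\omega_i}\ge|\phi_i(p)|\ge1+b_i-|\lambda_i|\ge\frac{\|p^{(i)}\|}{\omega_i}+b_i.\qquad☐$$

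**Corollary 5.2.** *Let $M$ satisfy (5).*

*(a) We have $\displaystyle\sum_{i=1}^N\frac1{1+c_i}\ge1$.*

*(b) Let $S$ be a nonempty proper subset of $\{1,\dots,N\}$ with $c_i\ge N-1$ for all $i\in S$. Then $\max_{i\in S}\omega_i\le\Lambda\max_{j\notin S}\omega_j$.*

*Proof.* If (a) fails, Lemma 5.1 applies to all indices with small positive $b_i$. For the resulting $p$, the left side of (5) is positive and the right side is zero.

For (b), fix $k\in S$ and let $m=N-|S|\ge1$. Lemma 5.1 applies with $b_k=m$ and all other $b_i=0$. The indices in $S$ contribute nothing to the right side of (5). So
$$m^2\omega_k^2\le\Lambda^2\sum_{j\notin S}\omega_j^2\le m\Lambda^2\max_{j\notin S}\omega_j^2.\qquad☐$$

**Remark 5.3.** Let $B$ be a real matrix of order $n\ge2$ with off-diagonal part $B^\circ$. Its sign-real spectral radius [15] is $\rho^{\mathbb R}(B)=\max_{p\ne0}\min_{p_i\ne0}|(Bp)_i/p_i|$. Lemma 5.1 gives
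$$\rho(|B^\circ|)\le(n-1)\rho^{\mathbb R}(B).$$
Indeed, suppose that $\rho^{\mathbb R}(B)<\gamma<\rho(|B^\circ|)/(n-1)$. Let $\omega$ be a Perron vector of $|B^\circ|$, and restrict $M=B/\gamma$ to its support. Then all $c_i>n-1$. The lemma yields $p$ with $|Bp|>\gamma|p|$ on that support, a contradiction.

Since $|B_{ii}|\le\rho^{\mathbb R}(B)$, this inequality contains the bound $\rho(|B|)\le n\rho^{\mathbb R}(B)$ conjectured by Rump. The matrices $C$ in the proof of Theorem 5.7(a) show that $n-1$ cannot be lowered.

### 5.1. Choosing the weights

We can now prove the main result.

**Theorem 5.4.** *Every strictly feasible Cartesian $P_*(\kappa)$-SCLCP has a semialgebraic weighted path on which*
$$\chi(\omega)\le N-1,\qquad \|M(\omega)\|_{\omega,\infty}\le N,\qquad \delta_c(w)\le1+4\kappa.$$
*Its centers converge to a solution of (1) as $\xi\to0$.*

*Proof.* Let $\mathcal D=[1,2\Lambda]^N$. Define $\Phi_i(t,d)$ as the projection of $d_i+c_i(td)-(N-1)$ onto $[1,2\Lambda]$. This map is continuous and semialgebraic. If $\Phi(t,d)=d$ and $\omega=td$, then

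$$d_i>1\ \Rightarrow\ c_i(\omega)\ge N-1,\qquad\quad d_i<2\Lambda\ \Rightarrow\ c_i(\omega)\le N-1. \tag{10}$$

Let $S=\{i:d_i>\min_jd_j\}$. Either $S$ is empty, or Corollary 5.2(b) applies to it by (10). In both cases $\max_jd_j\le\Lambda\min_jd_j$, so $\delta_c(w)\le1+4\kappa$.

If $\min_jd_j=1$, then all $d_i<2\Lambda$, and (10) gives $\chi\le N-1$. If $\min_jd_j>1$, then all $c_i\ge N-1$, and Corollary 5.2(a) forces $c_i=N-1$ for every $i$. The bound on $M$ follows from (8).

Lemma 2.4, applied to the fixed point set, now gives the path $\omega(\xi)=t(\xi)d(\xi)$. Near $\xi=0$ the curve $z(\omega(\xi))$ is bounded and semialgebraic, so it converges. Its limit is feasible and has $\langle x,s\rangle=0$. ☐

For the classical LCP, the theorem bounds the sensitivity of a point to its products $\mu_j=x_js_j$.

**Corollary 5.5.** *Every strictly feasible LCP with a sufficient matrix of order $n\ge2$ has a weighted path, converging to a solution, on which*
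$$\sum_{j=1}^n\Big(\Big|\frac{\partial\log x_i}{\partial\log\mu_j}\Big|+\Big|\frac{\partial\log s_i}{\partial\log\mu_j}\Big|\Big)\le n\qquad(i=1,\dots,n).$$

*Proof.* The matrix is $P_*(\kappa)$ for some $\kappa$ by [16]. Differentiating (3) shows that the two derivatives are $(\delta_{ij}\pm M_{ij}\omega_j/\omega_i)/2$. Since $|M_{ii}|\le1$, the sum equals $1+c_i$. ☐

We turn to the Frobenius norm used in (2). The proof uses Gaussian rounding in the manner of [11].

**Theorem 5.6.** *Let $\gamma=2N$. If every $\mathcal V_j=\mathbb R$, one may instead take any $\gamma>\cot\frac{\pi}{2N}$. Then every strictly feasible Cartesian $P_*(\kappa)$-SCLCP has a semialgebraic weighted path, converging to a solution, on which $\|M(\omega)\|_{\omega,2}\le\gamma$.*

*Proof.* Let $E_i$ be the orthogonal projection onto $\mathcal V_i$, and let $M$ satisfy (5). We claim that $\gamma^2D-M^TDM$ is positive definite for some $D=\sum_iD_iE_i$ with scalars $D_i\ge0$. All $D_i$ are then necessarily positive.

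Suppose not. By separation, there is a positive semidefinite operator $X\ne0$ with
$$\operatorname{tr}(E_iMXM^T)\ge\gamma^2T_i,\qquad T_i:=\operatorname{tr}(E_iX),\qquad i=1,\dots,N.$$
Let $p=X^{1/2}g$, where $g$ is a standard Gaussian vector. If $T_i=0$, then $p^{(i)}=0$. If $T_i>0$, consider the quadratic form $Q_i(g)=\|(Mp)^{(i)}\|^2-\|p^{(i)}\|^2$. Let $a$ and $-b$ be the sums of its positive and negative eigenvalues. Then $b\le T_i$ and $a-b\ge(\gamma^2-1)T_i$. Hence $a>0$ and $a\ge\gamma^2b$.

For $\alpha_k\ge0$ with sum one and $\tau>0$, Markov's inequality gives
$$\Pr\Big(\sum_k\alpha_kg_k^2\le\tau\Big)\le\exp(\tfrac12)\prod_k(1+\alpha_k/\tau)^{-1/2}\le\exp(\tfrac12)\sqrt\tau .$$
The positive and negative spectral parts of $Q_i$ are independent random variables. Conditioning on the negative part and using Jensen's inequality, we get
$$\Pr(Q_i\le0)\le\exp(\tfrac12)\sqrt{b/a}<1/N\qquad\text{for }\gamma=2N.$$
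If $\mathcal V_i=\mathbb R$, then $Q_i$ has at most one eigenvalue of each sign. The probability is then $\frac2\pi\arctan\sqrt{b/a}$, which is below $1/N$ for $\gamma>\cot\frac\pi{2N}$. In either case some $p$ has $Q_i>0$ whenever $T_i>0$. This contradicts (5) and proves the claim.

The operators satisfying (5) form a compact set. The condition in the claim is open in $M$ and convex in $D$. A partition of unity therefore gives a continuous choice $D(M)$, and the vectors $(D_i(M)^{-1/2})_i$ lie in a compact box $\mathcal D\subset\mathbb R^N_{++}$.

Put $\Phi_i(t,d)=D_i(M(td))^{-1/2}$. Every fixed point lies in the semialgebraic set $\{(t,d):\|M(td)\|_{td,2}\le\gamma\}$. Lemma 2.4 gives the path, and it converges as in Theorem 5.4. ☐

### 5.2. Sharpness

The next theorem shows that the constants cannot be essentially improved and that the ratios of the weights must be allowed to change.

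**Theorem 5.7.** *Suppose that $r_j\ge2$ for all $j$. For each of the following properties there is a strictly feasible Cartesian $P_*(\kappa)$-SCLCP on $\mathcal V$ that has it. In (a) and (c), $\kappa$ depends on $\beta$ and $H$, respectively.*

*(a) Given $\beta>0$, every $\omega$ has $\chi(\omega)\ge N-1-\beta$ and $\|M(\omega)\|_{\omega,2}\ge\cot\frac\pi{2N}-\beta$.*

*(b) Given $N=2$ and $\kappa\ge0$, the bound $\chi(\omega)\le1$ implies $\delta_c(w)\ge1+4\kappa$.*

*(c) Given $N=3$ and $H\ge1$, every ray contains a point with $\chi>H$.*

*Proof.* Choose unit vectors $f_j\in\mathcal V_j$ orthogonal to $e^{(j)}$, and let $F$ be their span. For a $P_*(\kappa)$-matrix $G$ of order $N$, let $\mathcal A$ act as $G$ on $F$ and as the identity on $F^\perp$. Its block products are those of $G$ plus nonnegative terms. So $\mathcal A$ has the Cartesian $P_*(\kappa)$-property.

Take $q^{(j)}=q_je^{(j)}$. A large multiple of $e$ is strictly feasible, and the centers are
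$$x^{(j)}=\alpha_je^{(j)},\qquad s^{(j)}=(\alpha_j+q_j)e^{(j)},\qquad \alpha_j(\alpha_j+q_j)=\omega_j^2.$$
Put $y_j=\alpha_j/(\alpha_j+q_j)$ and $Y=\operatorname{diag}(y)$. The operator $M(\omega)$ leaves $F$ invariant and acts there by the matrix $C=2(I+Y^{1/2}GY^{1/2})^{-1}-I$. Hence

$$c_i(\omega)\ge\sum_{j\ne i}|C_{ij}|\,\omega_j/\omega_i. \tag{11}$$

(a) Let $Z_{i,i+1}=1$ for $i<N$ and $Z_{N1}=(-1)^{N+1}$, with all other entries zero. Put $G=\eta I+Z$ with $\eta>0$. Its proper principal minors are powers of $\eta$, and $\det G=\eta^N+1$. So $G$ is a $P$-matrix, and hence $P_*(\kappa)$ for some $\kappa$ [9].

Take $q=0$, so that $Y=I$. Since $(-Z)^N=-I$,
$$(I+G)^{-1}=\frac1{(1+\eta)^N+1}\sum_{k=0}^{N-1}(1+\eta)^{N-1-k}(-Z)^k.$$
It follows that

$$|C_{ij}|\ge\frac2{(1+\eta)^N+1}\qquad(i\ne j). \tag{12}$$

Applying (11) to an index of smallest weight gives $\chi\ge2(N-1)/((1+\eta)^N+1)$. This tends to $N-1$ as $\eta\to0$.

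Next, $\|M\|_{\omega,2}$ is at least the spectral radius of $C$. The matrix $Z$ has the eigenvalue $\zeta=-\exp(\mathrm i\pi/N)$. So $C$ has the eigenvalue $(1-\eta-\zeta)/(1+\eta+\zeta)$, whose modulus tends to $\cot\frac\pi{2N}$. (The limit of $C$ is a skew-symmetric sign matrix of the kind used in [15].)

(b) Take $q=0$ and $G=\begin{pmatrix}1&0\\-2\Lambda&1\end{pmatrix}$. The products at a vector $(a,b)$ are $a^2$ and $b^2-2\Lambda ab\ge-\Lambda^2a^2$, so $G$ is $P_*(\kappa)$. Here $C_{21}=\Lambda$. By (11), $\chi\le1$ forces $\omega_2\ge\Lambda\omega_1$.

(c) Take $G=\eta I+Z$ with $0<\eta<1/(36H^4)$, and $(q_1,q_2,q_3)=(6H,-1,0)$. Suppose that $\chi\le H$ on some ray. At infinity on this ray we have $Y\to I$, and the right side of (12) exceeds $1/3$. So (11) gives $\omega_j/\omega_i\le3H$ for all $i,j$.

On the ray, $y_3=1$ and $y_2$ takes every value in $(1,\infty)$. At the point where $y_2=1/\eta$,
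$$\omega_2^2=\frac{\eta}{(1-\eta)^2}\le4\eta,\qquad y_1\le\frac{\omega_1^2}{q_1^2}\le\eta.$$
Put $a_j=\eta+1/y_j$. Then $a_1\ge1/\eta$, $a_2=2\eta$ and $a_3=1+\eta$. Inverting $Y^{-1}+G$ gives
$$|C_{23}|=\frac{2a_1}{(a_1a_2a_3+1)\sqrt{y_2y_3}}\ge\frac{2\sqrt\eta}{\eta(3+2\eta)}\ge\frac1{2\sqrt\eta}.$$
Thus $c_2\ge1/(6H\sqrt\eta)>H$, a contradiction. ☐

### 5.3. The full NT-step

We now show that the bound of Theorem 5.4 controls Algorithm 1. Put
$$\nu=N+1,\qquad \sigma(u,\omega)=1+\|M(u)\|_{\omega,\infty}.$$
On the path of that theorem, $\sigma\le\nu$.

**Lemma 5.8.** *Let $(x,s)$ be strictly feasible with $\sigma(u,\omega)\,\delta(x,s;w)\le a<1$. Then $(x^+,s^+)$ is strictly feasible, $\langle x^+,s^+\rangle\le\|w\|^2$ and $\delta(x^+,s^+;w)\le a^2$. The new NT point satisfies*
$$\frac{1-a}{1+a^2}\,u\preceq u^+\preceq\frac1{1-a}\,u.$$

*Proof.* Let $h=M(w-v)$, so that $\|h\|_{\omega,\infty}\le a$. Then $v+d_x=w+h$ and $v+d_s=w-h$ lie in $\operatorname{int}\mathcal K$. Their inner product is $\|w\|^2-\|h\|^2$.

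In each factor, $(v^+)^2$ has the same eigenvalues as $P(v+d_x)^{1/2}(v+d_s)$ [17, Proposition 5.9.3]. This element equals $w^2-h^2$, because $w$ is scalar on each factor. So the eigenvalues of $v^{+(j)}$ are $\sqrt{\omega_j^2-\lambda^2}$, where $\lambda$ runs over the eigenvalues of $h^{(j)}$. Since $0\le\omega_j-\sqrt{\omega_j^2-\lambda^2}\le\lambda^2/\omega_j$, the bound on $\delta$ follows.

Finally, $x^+=P(u)^{1/2}(w+h)=P(u^+)^{1/2}v^+$. So $x^{+(j)}/\omega_j$ lies between $(1\pm a)u^{(j)}$ and also between $(1\pm a^2)u^{+(j)}$. This gives the last assertion. ☐

**Lemma 5.9.** *If $(1+\beta)^{-1}u\preceq u'\preceq(1+\beta)u$, then $|\sigma(u',\omega)^{-1}-\sigma(u,\omega)^{-1}|\le\beta$.*

*Proof.* Let $y=P(u)^{-1/2}u'$ and $R=P(y)^{1/2}$. The eigenvalues of $y$, and hence of $R$, lie in $[(1+\beta)^{-1},1+\beta]$. By the fundamental formula, $P(u)^{-1/2}P(u')^{1/2}=RO$ with $O$ orthogonal and block diagonal.

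Thus the solutions of (4) at $u'$ are the pairs $(O^TR^{-1}d_x,O^TRd_s)$, where $(d_x,d_s)$ solves (4) at $u$ for some $p$. Write $\sigma=\sigma(u,\omega)$ and normalize $\|p\|_{\omega,\infty}=1$. Then $d_x$ and $d_s$ have norm at most $\sigma/2$. Apart from the isometry $O^T$, their sum and their difference therefore change by at most $\beta\sigma$. If $\beta\sigma<1$, then
$$\sigma(u',\omega)\le1+\frac{\sigma-1+\beta\sigma}{1-\beta\sigma}=\frac{\sigma}{1-\beta\sigma}.$$
So $\sigma(u',\omega)^{-1}\ge\sigma^{-1}-\beta$, which also holds trivially if $\beta\sigma\ge1$. Now exchange $u$ and $u'$. ☐

**Lemma 5.10.** *Let $\chi(\omega)\le N-1$, and let $(x,s)$ be strictly feasible with*

$$\sigma(u,\omega)\le\tfrac32\nu,\qquad\delta(x,s;w)\le\frac1{24\nu^2}. \tag{13}$$

*Then the full NT-step is strictly feasible and*

$$\sigma(u^+,\omega)\le\tfrac{40}{39}\nu,\qquad\delta(x^+,s^+;w)\le\frac1{144\nu^2}. \tag{14}$$

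*Proof.* For the analysis only, repeat the step with $w$ fixed. Denote the resulting quantities by $u_l,\sigma_l,\delta_l$, $l\ge0$. As long as $\sigma_l\le2\nu$, Lemma 5.8 applies with $a=2\nu\delta_l\le1/36$. It gives $\delta_{l+1}\le\delta_l/6$, and it shows that $u_l,u_{l+1}$ satisfy the hypothesis of Lemma 5.9 with $\beta_l=3\nu\delta_l$.

The $\beta_l$ sum to at most $3/(20\nu)$. Since $\frac2{3\nu}-\frac3{20\nu}>\frac1{2\nu}$, induction gives $\sigma_l\le2\nu$ for all $l$.

Hence $u_l$ converges in $\operatorname{int}\mathcal K$ and $\delta_l\to0$. By Lemma 3.2 the iterates converge to $z(\omega)$, where $\sigma\le\nu$ by (8). Therefore
$$\sigma_1^{-1}\ge\nu^{-1}-\sum_{l\ge1}\beta_l\ge\frac{39}{40\nu}.\qquad☐$$

### 5.4. Updating the target

**Lemma 5.11.** *Let $\theta=1/(32\nu^2\sqrt{\bar r})$ and $\max_j|\log(\omega_j'/\omega_j)|\le\theta$. A pair that satisfies the bounds (14) for $\omega$ satisfies (13) for $\omega'$.*

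*Proof.* We have $\theta\le1/288$. The update multiplies $\sigma$ by at most $\exp(2\theta)\le1.01$. By the triangle inequality in each block, the new proximity is at most
$$\exp(\theta)\,\delta+(\exp(\theta)-1)\sqrt{\bar r}\le\frac{1.01}{\nu^2}\Big(\frac1{144}+\frac1{32}\Big)<\frac1{24\nu^2}.\qquad☐$$

### 5.5. Complexity analysis

Fix a point $\omega^0$ on the path of Theorem 5.4, and follow the path toward $\xi=0$ until $\|w\|^2\le\varepsilon$. Let $\ell(\varepsilon)$ be the length of this arc in the metric $\max_j|\log(\omega_j'/\omega_j)|$.

**Theorem 5.12.** *Let $0<\varepsilon\le1$ and $\theta=1/(32(N+1)^2\sqrt{\bar r})$. Let the targets divide this arc into $\lceil\ell(\varepsilon)/\theta\rceil$ pieces of equal length. Then Algorithm 1 is well defined, and every Newton system that it solves has $\|M\|_{\omega,\infty}\le\frac32(N+1)$. It stops after at most*
$$\Big\lceil\frac{\ell(\varepsilon)}\theta\Big\rceil\le16(N+1)^2\sqrt{\bar r}\,\log\frac1\varepsilon+C_0$$
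*iterations, where $C_0$ depends on the problem, the path and $\omega^0$, but not on $\varepsilon$.*

*Proof.* The starting point satisfies the bounds (14). By Lemmas 5.10 and 5.11, (13) holds before each step and (14) after it. By Lemma 5.8, the gap after the last step is at most $\varepsilon$.

Since $\omega=td$, the length is at most the total variation of $\log t$ plus those of the $\log d_j$. A semialgebraic function has finitely many monotone pieces. So the $\log d_j$ have finite total variation, and $t$ is monotone near $\xi=0$. Before the end of the arc we have $\varepsilon<\|w\|^2\le4\Lambda^2rt^2$. Hence $\ell(\varepsilon)\le\frac12\log(1/\varepsilon)+O(1)$. ☐

## 6. Concluding remarks

For a strictly feasible Cartesian $P_*(\kappa)$-SCLCP, varying one weight per factor removes the handicap from the bound on the Newton direction. The coupling can be kept at most $N-1$ with $\delta_c(w)\le1+4\kappa$. The constant $N-1$ is optimal when all factors have rank at least two. Along the resulting path, the neighborhood, the update parameter and the coefficient of $\log(1/\varepsilon)$ are independent of $\kappa$.

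Theorem 5.12 is not a polynomial bound for solving (1). We have bounded neither $C_0$, which may depend on $\kappa$, nor the cost of finding the targets and the first center. Two questions about constants also remain open. One is whether $N-1$ is optimal for paths when all factors are half-lines. The other is whether Theorem 5.6 holds with every $\gamma>\cot\frac\pi{2N}$ for arbitrary factors.

## References

[1] K. Ball, *The plank problem for symmetric bodies*, Invent. Math. **104** (1991), 535–543.

[2] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[3] F. E. Browder, *On continuity of fixed points under deformations of continuous mappings*, Summa Brasil. Math. **4** (1960), 183–191.

[4] Z. Darvay, *A weighted-path-following method for linear optimization*, Stud. Univ. Babeş-Bolyai Inform. **47** (2002), 3–12.

[5] E. de Klerk and M. E.-Nagy, *On the complexity of computing the handicap of a sufficient matrix*, Math. Program. **129** (2011), 383–402.

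[6] M. E.-Nagy and L. A. Végh, *Handicap reduction for linear complementarity problems*, arXiv:2605.10701, 2026.

[7] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, New York, 1994.

[8] B. Jansen, C. Roos, T. Terlaky, and J.-Ph. Vial, *Long-step primal-dual target-following algorithms for linear programming*, Math. Methods Oper. Res. **44** (1996), 11–30.

[9] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Comput. Sci. 538, Springer, 1991.

[10] Y. T. Lee and A. Sidford, *Path finding methods for linear programming*, Proc. 55th IEEE FOCS (2014), 424–433.

[11] Z.-Q. Luo, N. D. Sidiropoulos, P. Tseng, and S. Zhang, *Approximation bounds for quadratic optimization with homogeneous quadratic constraints*, SIAM J. Optim. **18** (2007), 1–28.

[12] Z. Y. Luo and N. H. Xiu, *Path-following interior-point algorithms for the Cartesian $P_*(\kappa)$-LCP over symmetric cones*, Sci. China Math. **52** (2009), 1769–1784.

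[13] H. Ma, L. A. Végh, and A. Vladu, *Newton steps are faster for linear complementarity problems*, arXiv:2611.07815, 2026.

[14] H. Mansouri, M. Pirhaji, and M. Zangiabadi, *A weighted-path following interior-point algorithm for Cartesian $P_*(\kappa)$-LCP over symmetric cones*, Commun. Korean Math. Soc. **32** (2017), 765–778.

[15] S. M. Rump, *Theorems of Perron–Frobenius type for matrices without sign restrictions*, Linear Algebra Appl. **266** (1997), 1–42.

[16] H. Väliaho, *$P_*$-matrices are just sufficient*, Linear Algebra Appl. **239** (1996), 103–108.

[17] M. V. C. Vieira, *Jordan Algebraic Approach to Symmetric Optimization*, PhD thesis, Delft University of Technology, 2007.

[18] G. Q. Wang and G. Lesaja, *Full Nesterov–Todd step feasible interior-point method for the Cartesian $P_*(\kappa)$-SCLCP*, Optim. Methods Softw. **28** (2013), 600–618.

[19] T. Zhang, arXiv preprint on Rump's "100 Euro conjecture", 2026 (cited from memory; no result of it is used here).
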